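\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the optimal acceleration of the double smoothing technique for block-separable convex optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} This article determines how many proximal subproblems for $f$ are needed to minimize $f(x)+g(Ax)$ when $f$ has a bounded domain and splits into blocks of dimension $d$. The double smoothing technique solves $O(\frac1\eps\ln\frac1\eps)$ of them. We show that $\eps^{-\frac23(1-\frac2d)}$ suffice for every $d\ge2$, up to a factor polynomial in $d$ and $\ln\frac1\eps$, whatever the number of blocks and of rows of $A$. For fixed $d$, the number of operations with $A$ and $g$ remains $O(\frac1\eps\ln\frac1\eps)$. If $g$ has a Lipschitz continuous gradient, the exponent drops to $\frac13(1-\frac2d)$. Both exponents are optimal among deterministic methods for every $d\ge2$, even when $A$ and $g$ are completely known.

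\section{Introduction}

We are concerned with convex optimization problems of the form
\[
(P)\qquad \inf_{x\in\h}\{f(x)+g(Ax)\},\qquad f(x)=\sum_{i=1}^n f_i(x_i),
\]
where $\h=(\R^d)^n$, the functions $f_i:\R^d\to\overline\R$ and $g:\R^m\to\overline\R$ are proper, convex and lower semicontinuous, $\dom f$ is bounded and $A:\h\to\R^m$ is linear. The double smoothing technique of Devolder, Glineur and Nesterov \cite{DGN}, which builds on \cite{Nes05}, was carried over to objectives $f+g\circ A$ by Bo\c t and Hendrich \cite{BH1,BH2}. In \cite{BH2} they ask which properties of $f$ and $g$ make it faster. For bounded $\dom f$ and strongly convex $g$ they obtain $O(\frac1\eps\ln\frac1\eps)$ iterations, and $O(\frac1{\sqrt\eps}\ln\frac1\eps)$ iterations if $g$ is also smooth. Every iteration solves one proximal subproblem for $f$. What usually makes this subproblem tractable is separability, as in the deblurring problems of \cite{BH2} and in dual decomposition \cite{NS}, where it is one round of work by $n$ agents. Yet separability plays no role in these rates.

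Later results suggest that only the logarithm can be saved. The rate $O(1/\eps)$ of \cite{CP,Nes05} is optimal for the number of products with $A$ \cite{OX}, unless one assumes more about $A$, such as decaying singular values \cite{KOS}. It is also optimal for the number of proximal steps on sums of Lipschitz functions in high dimension \cite{WS}. The bounds that do exploit separability grow with the size of the problem. Those of Hochbaum and Shanthikumar \cite{HS}, for $d=1$, depend on $n$ and on the subdeterminants of the constraint matrix. Closest to our subject, Dong, Jiang, Lee, Padmanabhan and Ye \cite{DJLPY} minimize a sum of $n$ Lipschitz convex functions of $d$ variables each with $O(nd\ln\frac{nd}\eps)$ queries to single terms, made one after another. We know of no earlier bound for $(P)$ which is independent of $n$ and $m$, holds for all $A$, and improves the exponent of $1/\eps$.

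The aim of this paper is to find the optimal exponent. For $d\ge2$ put
\[
\alpha:=1-\frac2d .
\]
We prove that, up to factors polynomial in $d$ and $\ln\frac1\eps$, a deterministic method needs $\eps^{-2\alpha/3}$ subproblems in the worst case, and that this number suffices. For smooth $g$ the answer is $\eps^{-\alpha/3}$. Thus the exponents $1$ and $\frac12$ of \cite{BH2} fall below $\frac23$ and $\frac13$ in every block dimension. They are $\frac29$ and $\frac19$ for $d=3$, and for $d\le2$ polylogarithmically many subproblems are enough. The number of operations with $A$ and $g$ keeps the order it has in \cite{BH2}, so that the two counts are separated in the spirit of \cite{Lan}. These are results on oracle complexity: the auxiliary computations of the method are expensive and are not counted.

The factor $\frac23$ comes from the boundedness of $\dom f$. We smooth both $f_i$ and $f_i^*$, and let a matrix variable decide, direction by direction, which of the two is smoothed. An approximate solution then locates either the primal or the dual variable in each direction, much as a central point does in an interior-point method. We combine this with several known ideas: randomized smoothing \cite{DBW}, the polytope approximation of Bronshtein and Ivanov \cite{BI}, multiplicative weights \cite{AHK} with a multi-scale entropy \cite{BDHN}, and a coupled regularizer inspired by \cite{She}. The lower bound uses a resisting oracle \cite{NY} and the polynomial designs of \cite{NW}. An exponent $\frac23$ is also known for other oracles, see \cite{CJJ,EV}.

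Section \ref{s:pre} fixes the assumptions and the oracle model. Section \ref{s:smooth} introduces the smoothing, and Section \ref{s:solve} proves the upper bounds (Theorems \ref{t:main} and \ref{t:smooth}). Section \ref{s:low} gives an example which attains them (Theorem \ref{t:low}).

\section{Preliminaries on Fenchel duality and the oracle model}\label{s:pre}

On $\R^d$ we write $u\cdot v$ for the inner product, $|u|$ for the norm, $B$ for the closed unit ball and $\mathcal V=\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$ for the signed coordinate vectors. On $\h$ and $\R^m$ we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Further, $t_+=\max\{t,0\}$. The letter $C$ denotes a positive quantity which is bounded by a fixed polynomial in $d$ and may change from line to line. Standard facts on conjugates and proximal maps are taken from \cite{BC}.

Our \textit{standing assumptions} are the following. We have $d\ge2$, smaller blocks being padded with coordinates fixed at zero. Radii $D_i>0$ with $\dom f_i\subseteq D_iB$ are known, and $D^2:=\sum_iD_i^2$. For the smallest radii, $D^2/2$ is the constant $D_f$ of \cite{BH2}. Further, $A(\dom f)\cap\dom g\neq\emptyset$, the norm $\|A\|$ is known, and the Fenchel dual problem
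\[
(D)\qquad \sup_{p\in\R^m}\{-f^*(A^*p)-g^*(-p)\}
\]
has an optimal solution $p^*$ with $\|p^*\|\le R$ for a known $R>0$. Since $f^*$ is finite everywhere, the optimal values $v(P)$ and $v(D)$ coincide and $(P)$ is solvable. Strong convexity of $g$ is not required.

For a closed ball $\cP\subseteq\R^m$ which meets $-\dom g^*$ let
\[
g_\cP(w):=\max_{p\in\cP}\{-\langle p,w\rangle-g^*(-p)\}\le g(w).
\]
If $p^*\in\cP$, then $\min(f+g_\cP\circ A)=v(P)$. We call $x$ an \textit{$\eps$-solution} if $f(x)+g_\cP(Ax)\le v(P)+\eps$ for the ball $\cP$ of radius $2R$ around $0$.

\begin{remark}
For this ball $g_\cP(Ax)=\min_w\{g(w)+2R\|Ax-w\|\}$, while $f(x)+g(w)\ge v(P)-R\|Ax-w\|$ for all $w$. An $\eps$-solution $x$ and a minimizing $w$ therefore satisfy
\[
\|Ax-w\|\le\eps/R\quad\text{and}\quad|f(x)+g(w)-v(P)|\le\eps,
\]
which is the kind of approximate solution constructed in \cite{BH2}. If $g$ is $R$-Lipschitz, then $g_\cP=g$.
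\end{remark}

A \textit{call} to $f$ takes $y\in\h$ and $\rho>0$ and returns, for $i=1,\dots,n$, the point
\[
x_i=\argmin_{u\in\R^d}\Big\{f_i(u)-y_i\cdot u+\frac\rho2|u|^2\Big\}
\]
and the value $f_i(x_i)$. For $y=A^*p$ this is the subproblem of \cite{BH2}. A \textit{coupling operation} is a product with $A$ or $A^*$, or the minimization of $g^*(-p)+t\|p-p'\|^2$ over a ball, for given $t>0$ and $p'$. Computations with known data are exact and free.

We use three classical results.
\begin{itemize}
\item[(F1)] Let a convex function vary by at most $V$ on a known compact convex subset of $\R^s$. The center of gravity method minimizes it up to $\eps'$ with $O(s\ln(2+V/\eps'))$ values and subgradients \cite[Theorem 2.1]{Bub}.
\item[(F2)] For the sum of a convex function with $L$-Lipschitz gradient and a convex function with available proximal map, the fast gradient method has error at most $2L\|q_0-q^*\|^2/(j+1)^2$ after $j$ steps \cite[Theorem 4.4]{BT}. If the sum is $\mu$-strongly convex, $O(1+\sqrt{L/\mu})$ steps thus halve the distance to the minimizer $q^*$.
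\item[(F3)] The everywhere defined firmly nonexpansive maps are exactly the resolvents of maximally monotone operators (Minty's theorem, see \cite{BC}). If $\mathcal T$ is such an operator on $\R^d$ and $Q$ is symmetric positive definite, then $(Q+\mathcal T)^{-1}$ is everywhere defined, single-valued and continuous.
\end{itemize}

Up to Theorem \ref{t:main} we minimize $f+g_\cP\circ A$ for an arbitrary ball $\cP$, in the following \textit{normalized setting}. Translating $p$ adds a known linear term to $f$. After this and a rescaling, $\cP$ is the unit ball, $\|A\|\le1$ and $D=1$. We then replace $x_i$ by $x_i/D_i$ and $f_i$ by $f_i(D_i\,\cdot)/D_i^2$. With the weighted average $\E\,a_i:=\sum_iD_i^2a_i$ we get
\[
f(x)=\E f_i(x_i),\qquad \langle x,y\rangle=\E\,x_i\cdot y_i,\qquad \dom f_i\subseteq B .
\]
A call for the new function is a call for the old one. Let $h(p)=g^*(-p)$ on $\cP$ and $h=+\infty$ elsewhere. The function to be minimized is $f+G$, where $G(x)=\max_p\{-\langle A^*p,x\rangle-h(p)\}$ is $1$-Lipschitz. We assume $\eps\le\frac14$ and put $K:=\ln\frac1\eps$.

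\section{Double smoothing with adaptive directions}\label{s:smooth}

The block index is omitted whenever we work in a single block.

\subsection{First and second smoothing}\label{ss:first}

For $\rho>0$ put $f_\rho=f+\frac\rho2|\cdot|^2$ and
\[
\chi(y):=f_\rho^*(y)+\frac\rho2|y|^2,\qquad
\varphi(x):=\chi^*(x)=\min_u\Big\{f_\rho(u)+\frac1{2\rho}|x-u|^2\Big\}\le f_\rho(x).
\]
Here $\chi$ is the doubly smoothed conjugate of $f$. We have $|\nabla\chi(y)|\le1+\rho|y|$ and $|\nabla\varphi(x)|\le(1+|x|)/\rho$. The point $x^\circ:=\nabla\chi(0)$ lies in $B$, and $\varphi(x^\circ)+\chi(0)=0$.

All dual vectors $y\in\R^d$ used below will have norm at most $C_0\eps^{-2}$, where $C_0$ is polynomial in $d$ and independent of $\rho$. We fix $\rho$ by
\begin{equation}\label{e:rho}
\rho\,(C_0\eps^{-2}+1)^2=\eps/500 .
\end{equation}
In particular, $\chi$ is $2$-Lipschitz on the ball of radius $C_0\eps^{-2}+1$.

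One call gives the values and gradients of all $\chi_i$, or of all $\varphi_i$, at points chosen independently in each block. We shall meet convex \textit{local problems} in at most $C$ variables, whose objective is evaluated from at most $C$ such values and gradients. In each of them the ratio of the variation to the required accuracy is polynomial in $d/\eps$. By (F1), $CK$ calls solve one local problem in every block simultaneously.

\subsection{Frames and their cuts}

Let $\kappa\in(0,1]$ and put
\[
\tau:=d\kappa^3,\qquad \delta:=200\tau .
\]
Only values of $\kappa$ with $\tau\ge\eps/500$ will occur. A \textit{frame of level $\kappa$} is a triple $F=(x',y',M)$ with $x',y'\in\R^d$ and a symmetric matrix $0\preceq M\preceq I$ such that $x'+\kappa^2Mv\in B$ for all $v\in\mathcal V$. Its \textit{value} and its \textit{cut} are
\begin{align*}
\Gamma(F)&:=\frac1{2d}\sum_{v\in\mathcal V}\Big[\varphi(x'+\kappa^2Mv)+\chi\big(y'+\kappa(I-M)v\big)\Big]\ \ge\ \varphi(x')+\chi(y'),\\
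c_F(x,y)&:=x'\cdot y+x\cdot y'-\Gamma(F).
\end{align*}
The frames of a given level form a convex set, on which $\Gamma$ is convex. A frame is also a frame of every lower level, and lowering the level does not increase its value.

The next result provides many frames whose value is close to the lower bound $x'\cdot y'$.

\begin{proposition}\label{p:frames}
There is a maximally monotone operator $\mathcal T$ with domain in $B$ such that every pair $(x,y)$ in its graph with $|y|\le C_0\eps^{-2}$ extends to a frame $F=(x,y,M)$ of level $\kappa$ with $\Gamma(F)\le x\cdot y+\tau$.
\end{proposition}

\begin{proof}
Let $\psi$ be the proximal map of $\kappa^{-3}f_\rho(\kappa^2\,\cdot)$. It is the gradient of a convex function and is firmly nonexpansive, so $\nabla\psi$ is symmetric with $0\preceq\nabla\psi\preceq I$ almost everywhere. Let $w$ be a random vector with independent coordinates of density $\frac12\exp(-|t|)$. For $u\in\R^d$ set
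\[
X=\kappa^2\psi(u+w),\qquad X^*=\kappa\big(u+w-\psi(u+w)\big)\in\partial f_\rho(X),
\]
and let $x$, $y$ and $M$ be the expectations of $X$, $X^*$ and $\nabla\psi(u+w)$. The map $u\mapsto x/\kappa^2$ is firmly nonexpansive and $x/\kappa^2+y/\kappa=u$. By (F3) the pairs $(x,y)$ form the graph of a maximally monotone operator $\mathcal T$.

Integration by parts gives $M\mathbf e_j=\mathbb E[\psi(u+w)\sign w_j]$, and $\mathbb E[w\sign w_j]=\mathbf e_j$. Hence
\[
\mathbb E[X\mid \sign w_j=\pm1]=x\pm\kappa^2M\mathbf e_j,\qquad
\mathbb E[X^*\mid \sign w_j=\pm1]=y\pm\kappa(I-M)\mathbf e_j .
\]
As $X\in B$, the triple $F=(x,y,M)$ is a frame. By $\varphi\le f_\rho$, \eqref{e:rho} and Jensen's inequality,
\[
\Gamma(F)\le\mathbb E[f_\rho(X)+f_\rho^*(X^*)]+\frac\tau2=x\cdot y+\mathbb E[(X-x)\cdot(X^*-y)]+\frac\tau2 .
\]
Since $(X-x)/\kappa^2+(X^*-y)/\kappa=w$, the last expectation is at most $\kappa^3\,\mathbb E|w|^2/4=\tau/2$.
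\end{proof}

\subsection{Certificates}\label{ss:cert}

Put $Y:=2000\sqrt d/\eps$ and $Z:=[-2,2]^d\times[-Y,Y]^d$. For $y\in\h$ let $[y]$ arise by projecting every $y_i$ onto $YB$. If $\|y\|\le1$, then $\E|y_i-[y]_i|\le\E|y_i|^2/Y\le1/Y$, so that
\begin{equation}\label{e:clip}
4\sqrt d\;\E\,|y_i-[y]_i|\le\tau .
\end{equation}
A \textit{test point} is a pair $(z,p)$, with $z=(x,y)\in\h\times\h$, such that $z_i\in Z$ for all $i$, $\|y\|\le1$ and $p\in\dom h$. For $q=(x^q,p^q)$ in $\mathcal Q:=[-2,2]^{dn}\times\dom h$ define
\[
\cL(z,p;q):=h(p)-h(p^q)+\langle x^q,A^*p-y\rangle-\langle x,A^*p^q\rangle .
\]
This function is convex in $(z,p)$ and concave in $q$, and
\begin{equation}\label{e:diag}
\cL\big(z,p;(x,p)\big)=-\langle x,y\rangle .
\end{equation}
A \textit{certificate of level $\kappa$} consists of a point $q^0=(\check x,p^0)\in\mathcal Q$ and frames $F_i^0=(x_i^0,y_i^0,M_i^0)$ of level $\kappa$, with cuts $c_i^0$, such that $y^0=[A^*p^0]$, $\Gamma(F_i^0)\le6\sqrt d\,Y$ for all $i$, and
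\begin{equation}\label{e:cert}
\E\,c_i^0(z_i)+\cL(z,p;q^0)\ge-\delta\qquad\text{for all test points }(z,p).
\end{equation}
Its \textit{local gaps} are $\gamma_i:=\Gamma(F_i^0)-x_i^0\cdot y_i^0\in[0,C/\eps]$. At the test point $(x^0,y^0,p^0)$ the left-hand side of \eqref{e:cert} equals $-\E\gamma_i+\langle\check x-x^0,A^*p^0-y^0\rangle$. By \eqref{e:clip},
\begin{equation}\label{e:gamma}
\E\,\gamma_i\le\delta+\tau .
\end{equation}

A certificate of level $1$ is easy to find. Let $p^0$ minimize $h+\frac12\|\cdot\|^2$, and take $\check x=0$, $y^0=[A^*p^0]$ and $F_i^0=(x_i^\circ,y_i^0,0)$. Then $\Gamma(F_i^0)\le2(|y_i^0|+1)$ and $h\ge h(p^0)-\frac12$. The left-hand side of \eqref{e:cert} is therefore at least $-6-4\sqrt d\ge-200d$.

\section{Solving the smoothed problem}\label{s:solve}

In Subsections \ref{ss:loc}--\ref{ss:new} we fix a certificate of level $\kappa$ with $\delta>\eps/2$ and construct one of level $\kappa':=\frac{15}{16}\kappa$. We put $k:=\lfloor\kappa^{-2/d}\rfloor$ and $N:=(k\kappa)^{-2}$, so that
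\begin{equation}\label{e:kN}
k^{d-2}\le\kappa^{-2\alpha},\qquad 1\le N\le4\kappa^{-2\alpha}.
\end{equation}

\subsection{Localization in a block}\label{ss:loc}

For $z=(x,y)$ write $\xi=x-x^0$ and $\zeta=y-y^0$, and likewise for decorated letters. The functions
\[
a(x):=\varphi(x)+\chi(y^0)-x\cdot y^0,\qquad b(y):=\varphi(x^0)+\chi(y)-x^0\cdot y
\]
are convex and nonnegative, and $a(x^0)=b(y^0)\le\gamma$. For a frame $F=(x',y',M)$ of level $\kappa$ put
\[
l_F(z):=\xi'\cdot\zeta+\xi\cdot\zeta',\qquad V(F):=\Gamma(F)+\Gamma(F^0)-x'\cdot y^0-x^0\cdot y' .
\]
The definitions give
\begin{equation}\label{e:V}
V(F)\ge a(x')+b(y')\ge0,\qquad c_F-c^0=l_F-V(F)+2\gamma .
\end{equation}

Let $\Pi$ be the spectral projector of $M^0$ for the eigenvalues in $[\frac12,1]$, and $\Pi^\perp=I-\Pi$. For $r>0$ define
\[
S_r:=\Pi+\sqrt{\kappa r}\,\Pi^\perp,\qquad
W(z):=\kappa+\gamma+|\Pi\zeta|+\frac{|\Pi^\perp\xi|}\kappa+\kappa|\zeta|^2 .
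\]
We have $|S_r\zeta|\le|\Pi\zeta|+r+\kappa|\zeta|^2$ and $r|S_r^{-1}\xi|\le r|\xi|+r+|\Pi^\perp\xi|^2/\kappa$. As $|\xi|\le3\sqrt d$ on $Z$, it follows that
\begin{equation}\label{e:S}
|S_r\zeta|+r|S_r^{-1}\xi|\le C\,(r+W(z))\qquad\forall z\in Z .
\end{equation}
On $Z$ one has $\kappa\le W\le C\eps^{-2}$. Let $\mathcal R$ be the set of the at most $CK$ powers of two in $[\kappa,2\max_ZW]$, and for $r\in\mathcal R$ let
\[
Z_r:=\{(x',y'):\ x'\in B,\ |S_r^{-1}\xi'|\le C_1,\ |S_r\zeta'|\le C_1r\}.
\]
The constant $C_1$ depends only on $d$ and on the constant in \eqref{e:S}; it is fixed after \eqref{e:norm}. Points of $Z_r$ satisfy $|y'|\le C\eps^{-2}$.

We shall approximate $a$ and $b$ on these sets. Since a constant factor may be lost, it is enough to treat hyperplane sections, and this leads to the exponent $d-2$ below.

\begin{proposition}\label{p:net}
Let $X\subseteq B$ be a known compact convex set containing $0$. Let $\phi$ be a convex function with $0\le\phi\le t_1$ on $X$ and $\phi(0)\le t_0$, where $0<t_0\le t_1$ are known. By solving $Ck^{d-2}\ln(2k)\ln(2t_1/t_0)$ problems of the form \eqref{e:netprob} up to $k^{-2}$, one finds a finite set $\mathcal N\subseteq X$ such that, for all $u\in X$ and $v\in\R^d$,
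\[
u\cdot v\le2\max_{u'\in\mathcal N}\big(u'\cdot v-\phi(u')\big)_++8(\phi(u)+t_0)+Ck^{-2}|v| .
\]
\end{proposition}

\begin{proof}
Consider the hyperplanes $H=\{u:u_j=\pm\theta\}$ that meet $X$, where $\theta\in(k^{-2}/2,1]$ is a power of two. In $H$ let $\Sigma$ be the sphere of radius $3\sqrt d$ around $\pm\theta\mathbf e_j$. Projecting onto $\Sigma$ a regular grid on the facets of a circumscribed cube, we get at most $2dk^{d-2}$ points such that every point of $\Sigma$ is within $C/k$ of one of them. For each $H$, each such point $o$, and each $t\in\{t_0,2t_0,4t_0,\dots\}$ with $t\le2t_1$, solve
\begin{equation}\label{e:netprob}
\min_{u\in X\cap H}\Big\{|u-o|+\frac{5\sqrt d}t(\phi(u)-t)_+\Big\}
\end{equation}
up to $k^{-2}$. Let $\mathcal N$ consist of $0$ and the points found.

The claim is clear if $u\cdot v\le0$ or $|u|_\infty\le k^{-2}$. Otherwise choose $\theta$ with $\theta\le|u|_\infty<2\theta$. The point $\tilde u=\theta u/|u|_\infty\in X$ lies in one of the hyperplanes $H$, and $u\cdot v\le2\tilde u\cdot v$. By convexity, one of the levels $t$ satisfies $\phi(\tilde u)\le t\le2(\phi(u)+t_0)$.

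Let $\nu$ be a unit vector parallel to $H$ such that the component of $v$ parallel to $H$ is a nonnegative multiple of $\nu$. There is $s\ge1$ with $\tilde u+s\nu\in\Sigma$, and one of the points $o$ equals $\tilde u+s\nu+w$ with $|w|\le C/k$. The point $u'$ found for $(H,o,t)$ has objective value at most $|\tilde u-o|+k^{-2}\le5\sqrt d$. Hence $\phi(u')\le2t$ and
\[
(\tilde u-u')\cdot\nu\le|o-u'|-(o-\tilde u)\cdot\nu\le|s\nu+w|-s-w\cdot\nu+k^{-2}\le\frac{|w|^2}{2s}+k^{-2}.
\]
Thus $\tilde u\cdot v\le u'\cdot v-\phi(u')+2t+Ck^{-2}|v|$, which gives the claim.
\end{proof}

For every $r\in\mathcal R$ we apply Proposition \ref{p:net} with $t_0=\gamma+\kappa^3$ to the functions
\[
u\mapsto a(x^0+C_1S_ru)\ \text{ on }\{u\in B:x^0+C_1S_ru\in B\},\qquad
u\mapsto b(y^0+C_1rS_r^{-1}u)\ \text{ on }B .
\]
The gradient bounds of Subsection \ref{ss:first} provide a $t_1$ polynomial in $d/\eps$, so all this takes $Ck^{d-2}K^4$ calls. Let $\mathcal X\subseteq B$ and $\mathcal Y$ consist of the resulting arguments of $a$ and $b$, together with the points $x^0+\kappa^2M^0v$ and $y^0+\kappa(I-M^0)v$, $v\in\mathcal V$, respectively. The following convex functions are now known:
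\begin{align*}
e(z)&:=\max\Big\{0,\ \max_{x'\in\mathcal X}\big(\xi'\cdot\zeta-a(x')\big),\ \max_{y'\in\mathcal Y}\big(\xi\cdot\zeta'-b(y')\big)\Big\},\\
\omega(z)&:=e(z)+\gamma+\kappa^3(1+|\zeta|^2).
\end{align*}

\begin{proposition}\label{p:loc}
The following statements hold on $Z$.
\begin{itemize}
\item[(i)] $W\le C\omega/\kappa^2$.
\item[(ii)] If $r\in\mathcal R$ and $F=(x',y',M)$ is a frame of level $\kappa$ with $(x',y')\in Z_r$, then $l_F\le8V(F)+CN\omega+Cr/k^2$.
\item[(iii)] The function $c^0+e/16$ is bounded above by the maximum of the cuts of finitely many known frames of level $\kappa'$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The $2d$ nonnegative numbers $a(x^0+\kappa^2M^0v)$ have average at most $\gamma$, and so do the numbers $b(y^0+\kappa(I-M^0)v)$. Therefore
\[
\kappa^2|M^0\zeta|_\infty\le e(z)+2d\gamma,\qquad \kappa|(I-M^0)\xi|_\infty\le e(z)+2d\gamma .
\]
It remains to use $|\Pi\zeta|\le2|M^0\zeta|$ and $|\Pi^\perp\xi|\le2|(I-M^0)\xi|$.

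(ii) Proposition \ref{p:net}, with $v=C_1S_r\zeta$ and $v=C_1rS_r^{-1}\xi$, gives
\[
l_F(z)\le4e(z)+8\big(a(x')+b(y')\big)+16(\gamma+\kappa^3)+Ck^{-2}\big(|S_r\zeta|+r|S_r^{-1}\xi|\big).
\]
Now apply \eqref{e:V}, \eqref{e:S} and (i).

(iii) For $x'\in B$ and $y'\in\R^d$ let $F=(\frac{15}{16}x^0+\frac1{16}x',\frac{15}{16}y^0+\frac1{16}y',M^0)$. Since $\kappa'=\frac{15}{16}\kappa$ and $\kappa'^2\le\frac{15}{16}\kappa^2$, convexity shows that $F$ is a frame of level $\kappa'$ with value at most $\frac{15}{16}\Gamma(F^0)+\frac1{16}(\varphi(x')+\chi(y'))$. For $y'=y^0$ this means
\[
c_F(z)\ge c^0(z)+\tfrac1{16}\big(\gamma+\xi'\cdot\zeta-a(x')\big).
\]
For $x'=x^0$ we get the same with $\xi\cdot\zeta'-b(y')$ in place of $\xi'\cdot\zeta-a(x')$. The frame $F^0$ itself accounts for the term $0$ in $e$.
\end{proof}

\subsection{Deep cuts of bounded height}

\begin{proposition}\label{p:cut}
For $\bar z=(\bar x,\bar y)\in Z$, one local problem yields a frame $F$ of level $\kappa$ such that
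\[
c_F(\bar z)\ge\bar x\cdot\bar y-2\tau\qquad\text{and}\qquad
c_F(z)-c^0(z)\le\lambda\big(\omega(z)+\omega(\bar z)\big)\quad\forall z\in Z,
\]
where $\lambda=CN$ depends neither on the block nor on $\bar z$.
\end{proposition}

\begin{proof}
Choose $r\in\mathcal R$ with $W(\bar z)\le r<2W(\bar z)$ and put $Q=rS_r^{-2}$. By Proposition \ref{p:loc}(i), $r/k^2\le CN\omega(\bar z)$. By (F3) there is a continuous path $z_s=(x_s,y_s)$, $s\in[0,1]$, in the graph of $\mathcal T$ with
\begin{equation}\label{e:path}
Q\xi_s+\zeta_s=s(Q\bar\xi+\bar\zeta).
\end{equation}
Since $x_s\in B$ and $\|Q\|\le r+1/\kappa$, we have $|y_s|\le C\eps^{-2}$. The constant $C_0$ is chosen to cover these vectors as well as those coming from $Z$, $Z_r$ and $\mathcal Y$. So $z_s$ extends to a frame $F_s$ as in Proposition \ref{p:frames}.

Put $\sigma_s=\xi_s\cdot\zeta_s$, $\bar\sigma=\bar\xi\cdot\bar\zeta$ and $l_s=l_{F_s}(\bar z)$. Then
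\begin{equation}\label{e:Vs}
0\le V(F_s)\le\sigma_s+\tau+\gamma,\qquad c_{F_s}(\bar z)\ge\bar x\cdot\bar y+(l_s-\sigma_s-\bar\sigma)-\tau .
\end{equation}
From \eqref{e:path}, \eqref{e:S} and $-\sigma_s\le\tau+\gamma\le Cr$ we obtain
\begin{equation}\label{e:norm}
r|S_r^{-1}\xi_s|^2+\frac1r|S_r\zeta_s|^2=s^2\big|Q^{1/2}\bar\xi+Q^{-1/2}\bar\zeta\big|^2-2\sigma_s\le Cr .
\end{equation}
We take for $C_1^2$ the last constant, so that $z_s\in Z_r$.

Equation \eqref{e:path} also gives $(s\bar\xi-\xi_s)\cdot(s\bar\zeta-\zeta_s)\le0$, that is,
\begin{equation}\label{e:ls}
s\,l_s\ge s^2\bar\sigma+\sigma_s .
\end{equation}
By Proposition \ref{p:loc}(ii) and \eqref{e:Vs}, $l_s\le8\sigma_s+CN\omega(\bar z)$. Inserting this into \eqref{e:ls} with $s=\frac18$ shows that
\begin{equation}\label{e:sigma}
\bar\sigma\le CN\omega(\bar z).
\end{equation}

If $\sigma_1\le\bar\sigma_++\tau$, take $s=1$. Otherwise, as $\sigma_0\le0$, we can take $s\in(0,1)$ with $\sigma_s=\bar\sigma_++\tau$. In both cases \eqref{e:ls} gives
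\[
l_s-\sigma_s-\bar\sigma\ge(1-s)(\sigma_s/s-\bar\sigma)\ge0 .
\]
By \eqref{e:Vs}, the convex function
\[
F\mapsto\max\big\{\bar x\cdot\bar y-\tau-c_F(\bar z),\ V(F)-\bar\sigma_+-2\tau-\gamma\big\}
\]
is nonpositive at $F_s$. We minimize it up to $\tau$ over the frames $(x',y',M)$ with $(x',y')\in Z_r$. The resulting frame $F$ satisfies the first assertion. By \eqref{e:sigma} it also satisfies $V(F)\le CN\omega(\bar z)$, so the second assertion follows from \eqref{e:V} and Proposition \ref{p:loc}(ii).
\end{proof}

\subsection{A weighted entropy}

The function $\omega$ and all cuts above are Lipschitz on $Z$ with constant $C\eps^{-2}$. We divide $Z$ into congruent boxes on each of which $\omega$ and the differences of two such cuts vary by at most $\tau/2$. Let $Z^\#$ be the set of their vertices. This can be done so that, for some $K_1\in[2,CK]$,
\[
|Z^\#|\le\exp(K_1),\qquad\exp(-K_1)\le\omega\le\exp(K_1)\ \text{ on }Z .
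\]
For a probability vector $\mu$ on $Z^\#$ and a function $\phi$ we write $\mu(\phi)=\sum_z\mu_z\phi(z)$.

\begin{proposition}\label{p:ent}
There is a known continuous convex function $\Phi$ on the probability vectors with $0\le\Phi(\mu)\le CK^2\mu(\omega)$ and the following properties. At a vector with a zero entry, its derivative towards the uniform vector is $-\infty$. If $\mu$ has positive entries, $\mu'$ is arbitrary and $0\le\Delta\le\omega+\mu(\omega)$ on $Z^\#$, then
\[
\Phi(\mu')-\Phi(\mu)-\nabla\Phi(\mu)\cdot(\mu'-\mu)+\tfrac12\mu'(\Delta)\ge\tfrac14\mu(\Delta).
\]
\end{proposition}

\begin{proof}
Let $H(\mu)=\sum_z\mu_z\ln(1/\mu_z)\in[0,K_1]$ and
\[
\Psi(\mu):=\sum_z\omega(z)\mu_z\ln\frac1{\mu_z}+6K_1^2\,\mu(\omega)^{1-1/K_1}\big(1+H(\mu)\big)^{1/K_1}.
\]
Both terms are concave and nonnegative. Since $t\ln(1/t)\le3K_1t+\exp(-3K_1)$, the first is at most $(3K_1+1)\mu(\omega)$. The second is at most $45K_1^2\mu(\omega)$. We set $\Phi(\mu)=50K_1^2\mu(\omega)-\Psi(\mu)$. The infinite derivative comes from the first term of $\Psi$.

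The function $(s,t)\mapsto6K_1^2s^{1-1/K_1}t^{1/K_1}$ is concave. Its partial derivative in $t$ at $(\mu(\omega),1+H(\mu))$ is at least $6K_1\mu(\omega)\exp(-1)/(1+K_1)\ge\mu(\omega)$. With $\kl(s,t)=s\ln(s/t)-s+t$ we conclude that
\[
\Phi(\mu')-\Phi(\mu)-\nabla\Phi(\mu)\cdot(\mu'-\mu)\ge\sum_z\big(\omega(z)+\mu(\omega)\big)\kl(\mu'_z,\mu_z).
\]
Finally, for numbers $0\le\Delta\le w$ and $t,w>0$,
\[
\min_{s\ge0}\Big\{w\kl(s,t)+\frac{s\Delta}2\Big\}=wt\Big(1-\exp\Big(-\frac\Delta{2w}\Big)\Big)\ge\frac{t\Delta}4 .\qedhere
\]
\end{proof}

\subsection{The iterative scheme and the fast gradient method}

We now couple the blocks. Choose an integer $T\le CNK^2$ such that $\lambda\Phi_i(\mu)\le\frac T{32}\mu(\omega_i)$ for all $i$ and $\mu$, and put $\eta:=T\tau/(5d)$.

The variable of the scheme is $u=(\mu_1,\dots,\mu_n,p)$, where $\mu_i$ is a probability vector on $Z^\#$ and $p\in\R^m$. We denote by $z_i=(x_i,y_i)$ the mean of $\mu_i$ and impose $\|y\|\le1$. The scheme starts from
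\[
J_0(u):=\lambda\,\E\,\Phi_i(\mu_i)+\eta\big(\|x\|^2+\|y\|^2+\|p\|^2\big)\ge0
\]
and performs the following steps for $t=1,\dots,T$.
\begin{enumerate}
\item Let $\hat q$ be the pair $(x,p)$ belonging to a minimizer of $J_{t-1}$, and put
\[
\tilde J_t(u;q):=J_{t-1}(u)+\E\,c_i^0(z_i)+\tfrac34\cL(z,p;q^0)+\tfrac14\cL(z,p;q).
\]
\item Find $q^t\in\mathcal Q$ and a minimizer $u^t=(\mu^t,p^t)$ of $\tilde J_t(\cdot\,;q^t)$, with mean $z^t=(x^t,y^t)$, such that $q^t$ maximizes
\[
\psi(q):=\tfrac14\cL(z^t,p^t;q)-\eta\|q-\hat q\|^2
\]
over $\mathcal Q$ up to $\tau$.
\item In every block apply Proposition \ref{p:cut} at $z_i^t$, obtaining a cut $c_i^t$. Put $\Delta_i^t:=(c_i^t-c_i^0)_+$ and
\[
J_t(u):=\tilde J_t(u;q^t)+\tfrac12\E\,\mu_i(\Delta_i^t).
\]
\end{enumerate}

Only Step 3 calls $f$, and it does so $CK$ times. Step 2 is a doubly regularized problem, to which we apply the fast gradient method as in \cite{BH2}. Let
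\[
\Theta(q):=\min_u\tilde J_t(u;q)-\eta\|q-\hat q\|^2 .
\]
The function $\tilde J_t$ is $2\eta$-strongly convex with respect to $(x,y,p)$, which is coupled with $q$ by a bilinear form of norm at most $1$. Hence $\Theta$ is the sum of a concave function with $\frac1\eta$-Lipschitz gradient and of $-\frac14h(p^q)-\eta\|q-\hat q\|^2$. The minimization over $u$ splits into a problem in $\mu$ with known data and a proximal problem for $h$. So Step 1 and each fast gradient step cost $O(1)$ coupling operations.

By (F2) with restarts, $C(1+1/\eta)K$ such operations give a point $q^t$ with $\max\Theta-\Theta(q^t)\le s\tau$, where $s:=2\eta^2/(1+2\eta^2)$. For every $q\in\mathcal Q$, smoothness and the strong concavity of $\psi$ give
\[
\Theta\big(q^t+s(q-q^t)\big)-\Theta(q^t)\ge s\big(\psi(q)-\psi(q^t)\big)+\Big(\eta s(1-s)-\frac{s^2}{2\eta}\Big)\|q-q^t\|^2 .
\]
The last bracket vanishes. Thus $\psi(q)-\psi(q^t)\le\tau$, as Step 2 requires.

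\begin{proposition}\label{p:step}
For $t=1,\dots,T$ one has $\min J_t\ge\min J_{t-1}-\frac34\delta-\frac32\tau$.
\end{proposition}

\begin{proof}
The uniform vectors have mean $0$ and are feasible, so all $\mu_i^t$ have positive entries by Proposition \ref{p:ent}. The function $\tilde J_t(\cdot\,;q^t)$ is the sum of $\lambda\E\Phi_i$ and a convex function. It therefore exceeds its minimum by at least the Bregman distance of $\lambda\E\Phi_i$ from $\mu^t$. By Proposition \ref{p:cut} and the convexity of $\omega_i$, we have $\Delta_i^t/\lambda\le\omega_i+\mu_i^t(\omega_i)$. Proposition \ref{p:ent} now yields
\[
\min J_t\ge\tilde J_t(u^t;q^t)+\tfrac14\E\,\mu_i^t(\Delta_i^t).
\]
We estimate the right-hand side by
\begin{align*}
J_{t-1}(u^t)&\ge\min J_{t-1}+\eta\|(x^t,p^t)-\hat q\|^2,\\
\tfrac14\cL(z^t,p^t;q^t)&\ge-\tfrac14\langle x^t,y^t\rangle-\eta\|(x^t,p^t)-\hat q\|^2-\tau,\\
\tfrac14\E\,\mu_i^t(\Delta_i^t)&\ge\tfrac14\big(\langle x^t,y^t\rangle-2\tau-\E\,c_i^0(z_i^t)\big).
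\end{align*}
The first inequality is strong convexity. The second is Step 2 with $q=(x^t,p^t)$, combined with \eqref{e:diag}. The third follows from Proposition \ref{p:cut}, since cuts are affine. Adding them gives
\[
\min J_t\ge\min J_{t-1}+\tfrac34\big(\E\,c_i^0(z_i^t)+\cL(z^t,p^t;q^0)\big)-\tfrac32\tau .
\]
As $(z^t,p^t)$ is a test point, \eqref{e:cert} completes the proof.
\end{proof}

\subsection{Constructing the next certificate}\label{ss:new}

\begin{proposition}\label{p:phase}
A certificate of level $\kappa'$ can be computed with $C\kappa^{-2\alpha}K^4$ calls and $C(\kappa^{-3}K+\kappa^{-2}K^3)$ coupling operations.
\end{proposition}

\begin{proof}
We have used $Ck^{d-2}K^4+CTK$ calls and $CT(1+1/\eta)K$ coupling operations. By \eqref{e:kN} these numbers are within the stated bounds.

Let $(z,p)$ be a test point, and let $\mu_i$ be a distribution with mean $z_i$ on the vertices of a box containing $z_i$. By Proposition \ref{p:step}, $J_T(\mu,p)/T\ge-\frac34\delta-\frac32\tau$. By the choice of $T$ and $\eta$, $J_0(\mu,p)/T\le\frac1{32}\E\mu_i(\omega_i)+\tau$. By \eqref{e:gamma} and $\|y-y^0\|\le2$,
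\[
\E\,\omega_i(z_i)\le\E\,e_i(z_i)+\delta+\tau+5\kappa^3 .
\]
Replacing the averages under $\mu_i$ by values at $z_i$ costs at most $\tau/2$. With $q^+=(x^+,p^+):=\frac34q^0+\frac1{4T}\sum_{t=1}^Tq^t$, the concavity of $\cL$ in $q$ leads to
\begin{equation}\label{e:new}
\E\Big[\frac1{2T}\sum_{t=1}^T\max\{c_i^0,c_i^t\}+\frac12\Big(c_i^0+\frac{e_i}{16}\Big)\Big](z_i)+\cL(z,p;q^+)\ge-\frac{25}{32}\delta-4\tau .
\end{equation}
By Proposition \ref{p:loc}(iii), the bracket is bounded by a maximum of finitely many cuts of level $\kappa'$. The variable $p$ enters separately, and $z$ ranges over a compact convex set. By the minimax theorem, each maximum may be replaced by a convex combination of its cuts that does not depend on the test point. As $\Gamma$ is convex, we may replace this combination by the cut of the averaged frame $F_i=(x_i',y_i',M_i)$.

Two adjustments remain. First, the test variable $x$ enters the new inequality only through $\langle x,y'-A^*p^+\rangle$. The inequality thus stays true if this term is replaced by $-2\E|y_i'-(A^*p^+)_i|$. Let us change $y'$ to $y^+:=[A^*p^+]$. This raises $\Gamma(F_i)$ by at most $2|y_i'-y_i^+|$. By \eqref{e:clip}, the inequality holds for the changed frames with an additional loss of at most $\tau$.

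Second, if now $\Gamma(F_i)>6\sqrt d\,Y$, we replace $F_i$ by $(x_i^\circ,y_i^+,0)$, whose value is at most $2(Y+1)$. Since $|(x_i^\circ-x_i')\cdot y_i|\le2\sqrt d\,Y$ on $Z$, the cut does not decrease there.

These steps take $C$ further calls, apart from the evaluation of the frames of Proposition \ref{p:loc}(iii) and of Step 3 at level $\kappa'$, which takes $C$ calls per frame and stays within the stated bound. We have obtained a certificate of level $\kappa'$, because $\frac{25}{32}\delta+5\tau\le(\frac{15}{16})^3\delta$.
\end{proof}

\subsection{Recovering an approximate primal solution}

We state the result in terms of the original data.

\begin{theorem}\label{t:main}
Let $\Lambda:=\|A\|DR/\eps\ge2$. Under the standing assumptions, a deterministic method finds an $\eps$-solution of $(P)$ with
\[
C\,\Lambda^{\frac23(1-\frac2d)}\ln^5\Lambda\ \text{ calls to }f\qquad\text{and}\qquad C\,\Lambda\ln\Lambda\ \text{ coupling operations},
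\]
where $C$ is polynomial in $d$ and independent of $n$ and $m$. The same bounds hold for minimizing $f+g_\cP\circ A$ up to $\eps$, for any ball $\cP$ of radius $2R$ which meets $-\dom g^*$.
\end{theorem}

\begin{proof}
In the normalized setting the accuracy is $\eps=1/(2\Lambda)$. Start with the certificate of level $1$ and apply Proposition \ref{p:phase} until $\delta\le\eps/2$. This takes at most $CK$ phases, and $\tau\ge\eps/500$ throughout. The calls add up to $C\eps^{-2\alpha/3}K^5$. The coupling operations form geometric series and add up to $C(\eps^{-1}K+\eps^{-2/3}K^3)\le C\eps^{-1}K$.

Consider the last certificate. Let $x$ minimize $f+G$, let $p\in\dom h$, and put $y=[A^*p]$. Then
\[
c_i^0(z_i)\le x_i^0\cdot y_i+\varphi_i(x_i)-\varphi_i(x_i^0),\qquad
\cL(z,p;q^0)\le h(p)+G(x)+\langle\check x,A^*p-y\rangle .
\]
We insert this into \eqref{e:cert}, use \eqref{e:clip} and maximize over $p$. The result is
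\[
\E\,\varphi_i(x_i^0)+G(x^0)\le f(x)+G(x)+\frac\rho2+\delta+\tau .
\]
One more call gives the points $\hat x_i$ which attain the minimum in the definition of $\varphi_i(x_i^0)$. As $G$ is $1$-Lipschitz,
\[
f(\hat x)+G(\hat x)\le\E\,\varphi_i(x_i^0)-\frac{\|\hat x-x^0\|^2}{2\rho}+G(x^0)+\|\hat x-x^0\|\le\E\,\varphi_i(x_i^0)+G(x^0)+\frac\rho2 .
\]
The error of $\hat x$ is therefore at most $\delta+\tau+\rho\le\eps$.
\end{proof}

\subsection{An improved rate when $g$ has a Lipschitz continuous gradient}

\begin{theorem}\label{t:smooth}
Let $g$ be differentiable with $\beta$-Lipschitz gradient, let $\nabla g(0)$ be given, and let $\Lambda':=\beta\|A\|^2D^2/\eps\ge2$. A deterministic method finds $x$ with $f(x)+g(Ax)\le v(P)+\eps$ using
\[
C\,(\Lambda')^{\frac13(1-\frac2d)}\ln^6\Lambda'\ \text{ calls to }f\qquad\text{and}\qquad C\sqrt{\Lambda'}\,\ln\Lambda'\ \text{ coupling operations}.
\]
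\end{theorem}

\begin{proof}
Let $x^*$ solve $(P)$, so that $p^*=-\nabla g(Ax^*)$ and $A^*p^*\in\partial f(x^*)$. Suppose we know $\bar p$ and $t>0$ with $\|\bar p-p^*\|\le\sqrt{2\beta t}$. At the start, $\bar p=-\nabla g(0)$ and $t=\beta\|A\|^2D^2/2$ will do. Let $\cP$ be the ball of radius $2\sqrt{2\beta t}$ around $\bar p$.

Since $g^*$ is $\frac1\beta$-strongly convex, $g_\cP$ has a $\beta$-Lipschitz gradient. Its value and gradient at $Ax^*$ are those of $g$. Hence
\[
f(x)+g_\cP(Ax)-v(P)\ge\frac1{2\beta}\|\nabla g_\cP(Ax)+p^*\|^2\qquad\forall x\in\h .
\]
Theorem \ref{t:main} provides an $x$ for which the left-hand side is at most $t/2$. Then $p=-\nabla g_\cP(Ax)$ satisfies $\|p-p^*\|\le\sqrt{\beta t}$ and lies in the interior of $\cP$. As $p$ is the maximizer in the definition of $g_\cP(Ax)$, we get $g_\cP(Ax)=g(Ax)$. So $x$ has error at most $t/2$ in $(P)$.

For the next stage we need a point within $\sqrt{\beta t}$ of $p^*$. To get it from coupling operations alone, we run the stage with accuracy $t/8$ instead, so that $\|p-p^*\|\le\sqrt{\beta t}/2$. A constant number of proximal steps on the strongly concave problem defining $g_\cP(Ax)$ then approximates $p$ within $\sqrt{\beta t}/2$.

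We halve $t$ and repeat until the error is at most $\eps$. Each stage has $t\ge\eps$ and uses Theorem \ref{t:main} with $\Lambda=8\|A\|D\sqrt{2\beta/t}$. Summing over the $O(\ln\Lambda')$ stages gives the claim.
\end{proof}

\section{A worst-case example}\label{s:low}

In this section we show that the exponents for the number of calls in Theorems \ref{t:main} and \ref{t:smooth} cannot be lowered. For $d=2$ they are zero, so let $d\ge3$. The inner product of $\h$ is again the unweighted one, and the auxiliary notation of Sections \ref{s:smooth} and \ref{s:solve} is no longer in force.

\begin{theorem}\label{t:low}
There is an absolute constant $c_0$ with the following property. For all $d\ge3$ and $N\ge1$ there exist $n$, radii $D_i$, an accuracy $\eps$ and an $R$-Lipschitz convex function $g$ on $\h$ such that, for $A=I$,
\[
\Lambda=DR/\eps\le c_0N^{3/(2\alpha)},
\]
and every deterministic method which knows $g$ and makes at most $N$ calls fails to find an $\eps$-solution for some $f$ satisfying the standing assumptions. The same holds for a function $g$ with $\beta$-Lipschitz gradient and $\Lambda'=\beta D^2/\eps\le c_0^2N^{3/\alpha}$.
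\end{theorem}

The proof occupies the next three subsections. Each $f_i$ will be the indicator function of a truncated circular cone, possibly enlarged by one hidden point.

\subsection{Hiding a point near a cone}

Put $J=16N$, $\vartheta=\frac14J^{-1/(d-2)}$ and $\eta=1-\cos\vartheta$. By a volume comparison, the unit ball of $\R^{d-2}$ contains $J$ points at mutual distance at least $4\vartheta$. Lifting them to a hemisphere gives unit vectors $b^{1,0},\dots,b^{J,0}\in\R^{d-1}$ with mutual angles at least $4\vartheta$. Let $b^{j,1}$ be a unit vector at angle $\vartheta$ from $b^{j,0}$. For $s\in\{0,1\}$ define
\[
x^{j,s}=(b^{j,s},-\cos\vartheta),\qquad y^{j,s}=(b^{j,s},1),\qquad
S=\conv\big(\{0\}\cup\{(b,-1):|b|=1\}\big).
\]
All these vectors have norm at most $\sqrt2$, and
\begin{equation}\label{e:prod}
x^{j,s}\cdot y^{j,s}=\eta,\qquad x^{j,1-s}\cdot y^{j,s}=0,\qquad x\cdot y^{j,s}\le0\quad\forall x\in S .
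\end{equation}

Let $x$ be the answer to a query $(y,\rho)$ in a block whose function is the indicator of $S$, and write $w=(w',w_d)=y-\rho x$. Then $w$ is normal to $S$ at $x$, so $x\cdot w=(|w'|-w_d)_+$. We say that the query \textit{probes $j$} in this block if $x^{j,s}\cdot w>x\cdot w$ for some $s$.

Since $x\cdot w\ge\cos\vartheta\,(|w'|-w_d)$, probing implies $b^{j,s}\cdot w'>\cos\vartheta\,|w'|$. The angle between $w'$ and $b^{j,0}$ is then smaller than $2\vartheta$. Consequently, \textit{a query probes at most one $j$ in each block}. If it does not probe $j$, then $w$ remains normal at $x$ to the convex hull of $S$ and any point of the segment $[x^{j,0},x^{j,1}]$. The answer is thus the same for this larger set.

\subsection{The coupling function}

Let $q$ be a prime in $[96N/\eta,192N/\eta]$; note that $q\ge3000$ and $q\ge J$. The blocks are indexed by triples $(t,u,v)$ with a \textit{layer} $t\in\{1,\dots,N+1\}$ and $u,v\in\mathbb F_q$. Let $\mathcal C$ be the set of the $q^4$ polynomials of degree at most $3$ over $\mathbb F_q$. The \textit{blocks of $\pi\in\mathcal C$ in layer $t$} are the $q$ triples $(t,u,\pi(u))$. Two different polynomials share at most three blocks in a layer.

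Split $\mathbb F_q$ into $J$ classes of size at most $2q/J$, and let $j(\pi)$ be the class of the coefficient of $u^3$ in $\pi$. Assign to each $\pi$ a binary word $(\bit_u(\pi))_{u\in\mathbb F_q}$ such that the words of different polynomials differ in at least $q/4$ places. A greedy choice works, because a Hamming ball of radius $q/4$ contains at most a fraction $\exp(-q/8)<q^{-4}$ of all words.

A \textit{path} is a sequence $\boldsymbol\pi=(\pi_1,\dots,\pi_{N+2})$ in $\mathcal C$ with $\pi_1=0$. Let $y^{\boldsymbol\pi}\in\h$ have the entry $y^{j(\pi_t),\,\bit_u(\pi_{t+1})}$ in the block $(t,u,\pi_t(u))$, for all $t$ and $u$, and zero entries elsewhere. We set
\[
g(x):=\max_{\boldsymbol\pi}\{-\langle x,y^{\boldsymbol\pi}\rangle\},\qquad
R:=\sqrt{2(N+1)q},\qquad D_i:=\sqrt2,\qquad\eps:=\frac{\eta q}{48}\ge2N .
\]
Then $g$ is $R$-Lipschitz and $D=q\sqrt{2(N+1)}$, so that $\Lambda\le2q^{3/2}$. Since $\eta\ge\vartheta^2/3$, we have $q=O(N^{1+2/(d-2)})=O(N^{1/\alpha})$ with an absolute constant. This is the required bound on $\Lambda$.

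\subsection{A resisting oracle}

At the start all blocks carry the set $S$, and $\pi_1=0$. To \textit{plant} a point in a block means to replace $S$ by its convex hull with this point. A block of $\pi$ in layer $t$ is \textit{fresh} if none of the first $t-1$ queries probes $j(\pi)$ in it.

Suppose that the $t$-th query arrives, where $t\le N$. In each of the $q^2$ blocks of layer $t+1$, the queries so far probe at most $N$ classes. At most $2q^3/J$ polynomials of a given class pass through a given block. On average over $\mathcal C$, a polynomial thus has at most $2Nq/J=q/8$ blocks in layer $t+1$ which are not fresh. We choose $\pi_{t+1}$ with at most this many. In every fresh block $(t,u,\pi_t(u))$ of $\pi_t$ we plant
\[
x^{j(\pi_t),\,1-\bit_u(\pi_{t+1})},
\]
and we answer the query according to the current sets. By freshness, all earlier answers remain correct.

Let $f^0$ be the indicator function of the product of the sets after $N$ queries. Let $f^1$ arise by planting, in addition, the midpoint of $x^{j(\pi_{N+1}),0}$ and $x^{j(\pi_{N+1}),1}$ in the fresh blocks of $\pi_{N+1}$ in layer $N+1$. Both functions produce the same $N$ answers, so the method has the same output $\hat x$ for both.

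If $\hat x$ is an $\eps$-solution for $f^0$, then $\hat x\in\dom f^0$. Extend $\pi_1,\dots,\pi_{N+1}$ to a path $\boldsymbol\pi$. By \eqref{e:prod}, $\langle\hat x,y^{\boldsymbol\pi}\rangle\le0$, and hence $g(\hat x)\ge0$.

Now let $\tilde x\in\dom f^1$ consist of all planted points, with zeros in the other blocks, and let $\boldsymbol\pi'$ be any path. We estimate $\langle\tilde x,y^{\boldsymbol\pi'}\rangle$ layer by layer. A layer $t$ with $\pi_t'\neq\pi_t$ contributes at least $-6$, and there are at most $N$ such layers. A layer with $\pi_t'=\pi_t$ contributes a nonnegative amount by \eqref{e:prod}.

Let $t\le N+1$ be the largest index with $\pi_t'=\pi_t$. If $t=N+1$, this layer contributes at least $\frac\eta2\cdot\frac{7q}8$. If $t\le N$, the words of $\pi_{t+1}'$ and $\pi_{t+1}$ differ in at least $q/4$ places. At least $q/8$ of these belong to planted blocks of layer $t$, each of which contributes $\eta$. In both cases
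\[
\langle\tilde x,y^{\boldsymbol\pi'}\rangle\ge\frac{\eta q}8-6N\ge\frac{\eta q}{16}=3\eps .
\]
Thus $g(\tilde x)\le-3\eps$, and $\hat x$ has error at least $3\eps$ for $f^1$.

For the second assertion we replace $g$ by its Moreau envelope with parameter $1/\beta$, where $\beta=R^2/\eps$. This changes the values by at most $\eps/2$, so the argument still applies, and $\Lambda'=\Lambda^2$. Theorem \ref{t:low} is proved.\qed

\begin{remark}\label{r:rand}
Randomization cannot improve the limiting exponents $\frac23$ and $\frac13$. Let $d\ge11$ and let $q$ be a large prime. Repeat the construction with $J=q^4$, an injective map $j(\cdot)$ and $N=\lfloor\eta q/96\rfloor$. Draw $\pi_2,\dots,\pi_{N+1}$ independently and uniformly, and plant in all their blocks.

Run a randomized method against the oracle which answers the $t$-th query with the set $S$ in all layers beyond $t$. The $t$-th query is independent of $\pi_s$ for $s>t$, so it probes $j(\pi_s)$ in layer $s$ with probability at most $q^2/q^4$. With probability at least $1-N^2/q^2\ge0.99$, this run therefore coincides with the runs on both $f^0$ and $f^1$, and one of these fails.

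Hence no method with $N$ calls succeeds with probability $\frac23$ on all instances. Here $\Lambda\le2q^{3/2}$, so $N$ is at least an absolute multiple of $\Lambda^{\frac23(1-\frac8{d-2})}$. The smooth case follows as above.
\end{remark}

\section{Conclusions}

When $f$ has a bounded domain and blocks of dimension $d\ge2$, the deterministic complexity of $(P)$, measured in proximal subproblems for $f$, is $\eps^{-\frac23(1-\frac2d)}$ in general and $\eps^{-\frac13(1-\frac2d)}$ for smooth $g$, up to factors polynomial in $d$ and $\ln\frac1\eps$. For fixed $d$ these bounds are attained with the same order of operations with $A$ and $g$ as in the double smoothing technique. The method handles probability vectors with $(d/\eps)^{O(d)}$ entries per block, and we make no claim about its practical speed. We leave open the exact exponent for randomized methods at fixed $d$, and whether queries of the form $y=A^*p$ alone suffice.

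\begin{thebibliography}{99}\small

\bibitem{AHK} S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \textit{Theory Comput.} 8:121--164, 2012.

\bibitem{BC} H.H. Bauschke, P.L. Combettes. \textit{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.

\bibitem{BT} A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \textit{SIAM J. Imaging Sci.} 2:183--202, 2009.

\bibitem{BH1} R.I. Bo\c t, C. Hendrich. A double smoothing technique for solving unconstrained nondifferentiable convex optimization problems. arXiv:1203.2070, 2012.

\bibitem{BH2} R.I. Bo\c t, C. Hendrich. On the acceleration of the double smoothing technique for unconstrained convex optimization problems. arXiv:1205.0721, 2012.

\bibitem{BI} E.M. Bronshtein, L.D. Ivanov. The approximation of convex sets by polyhedra. \textit{Siberian Math. J.} 16:852--853, 1975.

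\bibitem{Bub} S. Bubeck. Convex optimization: algorithms and complexity. \textit{Found. Trends Mach. Learn.} 8:231--357, 2015.

\bibitem{BDHN} S. Bubeck, N.R. Devanur, Z. Huang, R. Niazadeh. Multi-scale online learning: theory and applications to online auctions and pricing. \textit{J. Mach. Learn. Res.} 20, 2019.

\bibitem{CJJ} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. \textit{NeurIPS}, 2020.

\bibitem{CP} A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \textit{J. Math. Imaging Vision} 40:120--145, 2011.

\bibitem{DGN} O. Devolder, F. Glineur, Y. Nesterov. Double smoothing technique for large-scale linearly constrained convex optimization. \textit{SIAM J. Optim.} 22:702--727, 2012.

\bibitem{DJLPY} S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

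\bibitem{DBW} J.C. Duchi, P.L. Bartlett, M.J. Wainwright. Randomized smoothing for stochastic optimization. \textit{SIAM J. Optim.} 22:674--701, 2012.

\bibitem{EV} A. Ene, A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. \textit{ICML}, 2019.

\bibitem{HS} D.S. Hochbaum, J.G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. \textit{J. ACM} 37:843--862, 1990.

\bibitem{KOS} I. Karmarkar, L. O'Carroll, A. Sidford. Solving zero-sum games with fewer matrix-vector products. arXiv:2509.04426, 2025.

\bibitem{Lan} G. Lan. Gradient sliding for composite optimization. \textit{Math. Program.} 159:201--235, 2016.

\bibitem{NS} I. Necoara, J.A.K. Suykens. Application of a smoothing technique to decomposition in convex optimization. \textit{IEEE Trans. Automat. Control} 53:2674--2679, 2008.

\bibitem{NY} A.S. Nemirovsky, D.B. Yudin. \textit{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

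\bibitem{Nes05} Y. Nesterov. Smooth minimization of non-smooth functions. \textit{Math. Program.} 103:127--152, 2005.

\bibitem{NW} N. Nisan, A. Wigderson. Hardness vs randomness. \textit{J. Comput. System Sci.} 49:149--167, 1994.

\bibitem{OX} Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \textit{Math. Program.} 185:1--35, 2021.

\bibitem{She} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. \textit{STOC}, 2017.

\bibitem{WS} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \textit{NIPS}, 2016.

\end{thebibliography}

\end{document}
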